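# A Lindström Theorem for Inductive Inference in Parametric Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Parametric logic, a hypothesis that can be learned in the limit is expected to follow from finitely many data together with finitely many sentences accepted by induction. Martin, Sharma and Stephan obtained this completeness property after enlarging the language to suit the paradigm. We determine which logics need no enlargement. Among all extensions of first-order logic by countably many generalized quantifiers, interpreted on countable structures, first-order logic is the only one. In any other, some hypothesis is decidable in the limit but occurs on no level of the logical hierarchies. Even when every predicate is observed, no finite level contains all such hypotheses.

We then consider expansions of the standard model of arithmetic, with finitely axiomatized background knowledge. Here no finitely generated logic is complete, but a least complete logic exists. It is first-order logic with all hyperarithmetic counting quantifiers.

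## 1 Introduction

A logic of deduction is judged by whether it derives all valid conclusions. A logic of induction can be judged by whether it derives all conclusions that a reliable learner can reach. Parametric logic, due to Martin, Sharma and Stephan [12], makes this test precise. The generalized consequences of a body of data are arranged in levels. The first level contains what can be deduced, or accepted subject to refutation with a bounded number of mind changes. The second level starts with what follows from finitely many data and finitely many sentences of the first. Call a logic *inductively complete* if this step reaches every hypothesis that can be verified in the limit, in the sense of [5, 8].

Proposition 50 of [12] shows that once the possible worlds and the possible data are fixed, completeness can be secured by adding countably many infinitary sentences. These sentences are read off from the learners themselves. That leaves open whether one logic, chosen in advance, can serve for all the background theories that it expresses. Greater expressive power supplies more sentences to reason with, but also more problems to solve.

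We show that first-order logic is inductively complete, and that no proper extension is (Proposition 18). Lindström [9] characterized first-order logic by compactness and the Löwenheim–Skolem property. In our characterization, countable worlds take the place of the second condition, and the agreement of logic with learning takes the place of the first. The failure in other logics cannot be repaired by climbing the hierarchy. With one unobserved predicate, a learnable hypothesis can be absent from every level. With none, it can be absent from any given finite number of levels.

These counterexamples use infinite background theories. Inductive inference usually works over the natural numbers with little background knowledge, so we treat that case separately. Completeness then forces every implicitly definable function to be dominated by an explicitly definable one. This excludes all finitely generated logics, first-order logic included, and determines the least complete logic (Proposition 21 and Corollary 22). The result parallels Barwise's identification of hyperarithmetic infinitary logic as the least extension of $\omega$-logic with interpolation [2].

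The positive results have close antecedents. For data consisting of literals, the syntactic form of learnable first-order hypotheses and the existence of a universal learner go back to Osherson, Stob and Weinstein [13]; see also [11], and [1] for the Borel complexity of first-order theories. We extend this to arbitrary data and facts with Vaught's category method [17]. The completeness of the hyperarithmetic logic is an application of Louveau's separation theorem [10]. The new contributions are the incompleteness theorems and the two characterizations they yield.

Section 2 fixes notation, and Section 3 defines the logics and paradigms. Section 4 develops topological methods for keeping a sentence out of the hierarchies. Section 5 proves the characterizations, and Section 6 concludes.

## 2 General notation

Subsets of $\mathbb N$ are identified with points of the Cantor space $2^{\mathbb N}$. The initial segment of length $l$ of a sequence $z$ is $z_{|l}$, concatenation is $\star$, and the empty sequence is $()$. We write $\boldsymbol\Sigma^0_n$ for the Borel classes of a metrizable space, and $\Sigma^0_n(Y)$, $\Sigma^1_1(Y)$, $\Delta^1_1(Y)$ for the effective classes relative to $Y$. Background can be found in [7, 14].

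A subset $B$ of a topological space is *resolvable* if every nonempty set has a nonempty relatively open subset that is included in $B$ or disjoint from $B$. Clopen sets are resolvable. Resolvability is preserved by finite intersections and by restriction to subspaces. A resolvable set with empty interior is nowhere dense.

## 3 Logics and paradigms

### 3.1 Logics

All structures are countable. We use generalized quantifiers in the usual way [3].

**Definition 1** *A* quantifier *is a class $Q$ of nonempty countable structures over a finite relational vocabulary, closed under isomorphism. It gives rise to formulas*
$$Qx,\bar x_1,\dots,\bar x_r\,(\psi_0(x),\psi_1(\bar x_1),\dots,\psi_r(\bar x_r)).$$
*Such a formula says that the set defined by $\psi_0$, with the relations defined on it by $\psi_1,\dots,\psi_r$, is a member of $Q$.*

*A* logic *is first-order logic with equality, extended by countably many quantifiers. It is* finitely generated *if there are finitely many. It is* first-order *if each of its quantifiers is the class of countable models of a first-order sentence.*

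Logics are closed under substitution of formulas for predicates. The quantifiers need not be Borel. The next lemma comes from Lindström's argument [9].

**Lemma 2** *Let $L$ be a logic that is not first-order. There exist a finite relational vocabulary $\tau_0$, a $\tau_0$-structure $\mathfrak N$ that expands $\mathbb N$ with its order and the graphs of addition and multiplication, and a set $\Theta_0$ of $L$-sentences whose countable models are exactly the copies of $\mathfrak N$.*

*Proof.* Let $Q$ be a quantifier of $L$ that is not first-order definable. For each $k$, some $\mathfrak A_k\in Q$ and $\mathfrak B_k\notin Q$ agree on all first-order sentences of quantifier rank at most $k$. So there are nonempty sets $I_{k,0},\dots,I_{k,k}$ of finite partial isomorphisms between them, such that every member of $I_{k,j+1}$ extends within $I_{k,j}$ to any given element of either structure.

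Code these objects by finitely many relations on $\mathbb N$, with $k$ and $j$ as arguments. Add $<$ and the graphs of $+$ and $\times$, and call the result $\mathfrak N$. A single $L$-sentence $\theta$, true in $\mathfrak N$, says that $<$ is a discrete linear order with a first and no last element, and that for every $k$, $\mathfrak A_k\in Q$, $\mathfrak B_k\notin Q$, and the sets $I_{k,j}$, $j\le k$, are nonempty sets of partial isomorphisms with the extension property.

Suppose that an element $k$ of a countable model of $\theta$ has infinitely many predecessors. Then $\bigcup_{j\in\mathbb N}I_{k,k-j}$ is a back-and-forth system, so $\mathfrak A_k\cong\mathfrak B_k$, which is impossible. Hence all countable models of $\theta$ have order type $\omega$. Every element of $(\mathbb N,<)$ is definable, so we can let $\Theta_0$ consist of $\theta$ and the first-order theory of $\mathfrak N$. ∎

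### 3.2 Logical hierarchies and classifiers

We recall the notions of [12], restricted to sentences. A *paradigm* $\mathcal P=(\mathcal V,\mathcal L,\mathcal W,\mathcal D,\mathcal F)$ consists of a countable vocabulary, a countable language, a class of possible worlds, a set of possible data and a set of possible facts. In [12], $\mathcal L$ is a fragment of infinitary logic. The definitions apply unchanged to the sentences of any logic.

The set of data true in a world $\mathfrak M$ is $\mathrm{Diag}(\mathfrak M)$. The set of worlds that satisfy $\psi$ is $\mathrm{Mod}(\psi)$, and similarly for sets of sentences. The set $\mathcal B$ of *knowledge bases* consists of all $T=\mathrm{Diag}(\mathfrak M)\cup F$ with $\mathfrak M\in\mathcal W$, $F\subseteq\mathcal F$ and $\mathfrak M\models F$. The $\mathcal D$-*minimal models* of $T$ are the worlds that satisfy $T$ and have diagram $T\cap\mathcal D$. There is at least one. We say that $T$ *entails* $\psi$ if all of them satisfy $\psi$.

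**Definition 3** *Let ordinals $\alpha>0$ and $\beta$, and $T\in\mathcal B$, be given. The set $\Lambda_{\alpha,\beta}(T)$, layer $\beta$ of level $\alpha$ over $T$, consists of the sentences $\psi$ entailed by $T$ for which there exist a finite $K\subseteq T$ and a finite set $H$ of sentences on levels below $\alpha$ over $T$ such that:*

($\star$) *for every $T'\in\mathcal B$ that includes $K$ and entails all members of $H$, either $T'$ entails $\psi$, or $\neg\psi\in\Lambda_{\alpha,\gamma}(T')$ for some $\gamma<\beta$.*

*A sentence is $\Sigma^{\mathcal P}_\alpha$ if it belongs to $\Lambda_{\alpha,0}(T)$ for every $T\in\mathcal B$ that entails it.*

By induction, sentences with the same models in $\mathcal W$ occupy the same layers. In particular, double negations can be ignored.

An *environment* for $T$ is an infinite sequence that lists exactly the members of $T$, possibly with pauses $\sharp$. The set of sentences in a sequence $\sigma$ is $\mathrm{cnt}(\sigma)$. A *classifier* is a partial function from finite sequences of sentences and pauses to $\{0,1\}$.

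**Definition 4** *A classifier* positively classifies $\varphi$ *if, on every environment for every $T\in\mathcal B$, it converges to $1$ iff $T$ entails $\varphi$, and it converges to $0$ only if $T$ entails $\neg\varphi$. It* classifies $\varphi$ *if, in addition, it converges to $0$ whenever $T$ entails $\neg\varphi$. We then call $\varphi$* positively classifiable*, respectively* classifiable.

This abbreviates the phrase "$\mathcal B$ is (positively) classifiable in the limit following $\varphi$" of [12].

### 3.3 The paradigms of a logic

In the first family of paradigms, the logic supplies all the background knowledge. The names of individuals carry no information.

**Definition 5** *Let $L$ be a logic. An $L$-*paradigm *has the following form.*

- *$\mathcal V$ is a countable relational vocabulary $\tau$ together with constants $c_0,c_1,\dots$, and $\mathcal L$ is the set of $L$-sentences over $\mathcal V$.*
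- *For some set $\Theta$ of $L$-sentences over $\tau$, $\mathcal W$ is the class of models of $\Theta$ with universe $\mathbb N$ in which $c_i$ denotes $i$.*
- *$\mathcal D$ and $\mathcal F$ are subsets of $\mathcal L$ closed under permutations of the constants.*

Permutations of $\mathbb N$ act on worlds and on sentences. They preserve $\mathcal B$, entailment and the hierarchies. In the second family, the natural numbers are given.

**Definition 6** *In an* arithmetical paradigm for $L$*, $\mathcal V$ consists of $0,s,+,\times$ and finitely many new predicates, and $\mathcal L$ is the set of $L$-sentences over $\mathcal V$. The worlds are the expansions of the standard model of arithmetic that satisfy a given $L$-sentence. The data are the literals obtained by applying the new predicates to numerals, and $\mathcal F=\emptyset$.*

We say that a paradigm has *complete data* if it is arithmetical, or if it is an $L$-paradigm in which $\mathcal D$ consists of all closed literals and $\mathcal F=\emptyset$. In such a paradigm we identify each knowledge base with its only model. The data then give $\mathcal W$ the topology of a subspace of the Cantor space.

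**Property 7** *Suppose that $\mathcal P$ has complete data. Let $\varphi$ consist of $n\ge1$ alternating blocks of ordinary quantifiers, the first existential, followed by a formula whose closed instances define clopen sets. Then $\varphi$ is $\Sigma^{\mathcal P}_n$.*

*Proof.* Let $T$ satisfy $\varphi$, and instantiate the first block to get a sentence $\psi$ true in $T$. If $n=1$, finitely many data guarantee $\psi$. If $n>1$, then $\neg\psi$ is $\Sigma^{\mathcal P}_{n-1}$ by induction. So $\psi\in\Lambda_{n-1,1}(T)$ with $K=H=\emptyset$, and $\varphi\in\Lambda_{n,0}(T)$ with $H=\{\psi\}$. ∎

## 4 Connections with topology

### 4.1 Topological bounds on the hierarchies

The sentences of a logic can define very complicated sets. Their appearances in the hierarchies are nevertheless simple.

**Lemma 8** *Suppose that $\mathcal P$ has complete data, and let $n\geq 1$ be finite. For every sentence $\psi$, the set $E_n(\psi)$ of worlds over which $\psi$ occurs on a level below $n$ is $\boldsymbol\Sigma^0_n$ in $\mathcal W$. If $\psi$ is $\Sigma^{\mathcal P}_n$, then $\mathrm{Mod}(\psi)$ is $\boldsymbol\Sigma^0_n$ in $\mathcal W$.*

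*Proof.* The sets $E_1(\psi)$ are empty. Assume the first claim for $n$. For finite $K\subseteq\mathcal D$ and finite $H\subseteq\mathcal L$, put
$$N(K,H)=\mathrm{Mod}(K)\cap\bigcap_{\chi\in H}E_n(\chi).$$
These form a countable family of $\boldsymbol\Sigma^0_n$ sets. Let $O_\beta(\psi)$ be the union of those $N(K,H)$ for which ($\star$) holds with $\alpha=n$. Then $\psi\in\Lambda_{n,\beta}(T)$ iff $T$ satisfies $\psi$ and lies in $O_\beta(\psi)$. Moreover:

(†) if $T\in O_\beta(\psi)$ does not satisfy $\psi$, then $\neg\psi\in\Lambda_{n,\gamma}(T)$ for some $\gamma<\beta$.

So if $\psi$ is $\Sigma^{\mathcal P}_n$ then $\mathrm{Mod}(\psi)=O_0(\psi)$, which gives the second claim.

The set of worlds over which $\psi$ occurs on level $n$ is
$$\bigcup_\beta\Big(O_\beta(\psi)\setminus\bigcup_{\gamma<\beta}O_\gamma(\neg\psi)\Big).$$
Indeed, members of this union satisfy $\psi$ by (†). Conversely, let $\beta$ be least with $\psi\in\Lambda_{n,\beta}(T)$. Applying (†) to $\neg\psi$ shows that $T\notin O_\gamma(\neg\psi)$ for $\gamma<\beta$.

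In the union, each $N(K,H)$ is needed only for the least $\beta$ at which ($\star$) holds. So we have a countable union of differences of $\boldsymbol\Sigma^0_n$ sets. Hence $E_{n+1}(\psi)$ is $\boldsymbol\Sigma^0_{n+1}$. ∎

**Lemma 9** *Suppose that $\mathcal P$ has complete data and $\varphi$ is $\Sigma^{\mathcal P}_2$. Then $\mathrm{Mod}(\varphi)$ is a countable union of resolvable sets, each defined by a sentence.*

*Proof.* Let $T$ satisfy $\varphi$, and let $K,H$ witness $\varphi\in\Lambda_{2,0}(T)$. For $\chi\in H$, let $K_\chi\subseteq T$ witness that $\chi$ is on level 1. Put $B_\chi=\mathrm{Mod}(K_\chi\cup\{\chi\})$. The definable set $\mathrm{Mod}(K)\cap\bigcap_{\chi\in H}B_\chi$ contains $T$ and is included in $\mathrm{Mod}(\varphi)$. Since $\mathcal L$ is countable, it suffices to show that each $B_\chi$ is resolvable.

Let $Y\subseteq\mathcal W$ be nonempty. As $\mathrm{Mod}(K_\chi)$ is clopen, we may assume that it includes $Y$. If $\chi$ holds throughout $Y$, we are done. Otherwise $\neg\chi$ is on level 1 over some member of $Y$. Choose $T'\in Y$ and $\chi'\in\{\chi,\neg\chi\}$ with $\chi'\in\Lambda_{1,\gamma}(T')$ and $\gamma$ least possible, and let $K'$ be a witness. By ($\star$) and minimality, $\chi'$ holds throughout $Y\cap\mathrm{Mod}(K')$. ∎

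### 4.2 Two dense classes of knowledge bases

The next lemma is our means of excluding a sentence from many levels at once.

**Lemma 10** *Let $G\subseteq\mathcal B$ carry a topology in which $\{T\in G:\chi\in T\}$ is open for every sentence $\chi$. Let $G$ be partitioned into dense sets $G_0$ and $G_1$, and let $\kappa$ be an ordinal. Assume that whenever $\psi$ is on a level below $\kappa$ over $T\in G_e$, all members of $G_e$ in some neighborhood of $T$ entail $\psi$.*

*Then whenever $\psi$ is on a level below $\kappa$ over $T\in G$, all members of some neighborhood of $T$ entail $\psi$.*

*Proof.* We use lexicographic induction on $(\alpha,\beta)$ with $\alpha<\kappa$. Let $T\in G_e$, and let $K,H$ witness $\psi\in\Lambda_{\alpha,\beta}(T)$. By the assumptions and the inductive hypothesis, $T$ has an open neighborhood $O$ whose members include $K$ and entail $H$, and whose members in $G_e$ entail $\psi$.

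Suppose that $T'\in O$ does not entail $\psi$. By ($\star$), $\neg\psi\in\Lambda_{\alpha,\gamma}(T')$ for some $\gamma<\beta$. By induction, $\neg\psi$ is entailed throughout an open neighborhood $O'$ of $T'$. By density, $O\cap O'$ contains a member of $G_e$. This member entails both $\psi$ and $\neg\psi$, a contradiction. ∎

The dense classes will come from the following observation, which needs no regularity of the sets involved.

**Lemma 11** *For every second countable topology on $2^{\mathbb N}$, there is a sequence $(z_i)_{i\in\mathbb N}$ of distinct points such that every open set containing some $z_i$ contains $z_j$ for infinitely many even $j$ and infinitely many odd $j$.*

*Proof.* Fix a countable base. The union $Y$ of its countable members is countable. List the uncountable members so that each occurs infinitely often at even positions and at odd positions. Choose $z_j$ in the $j$th set, outside $Y$ and different from the earlier points. A basic set that contains some $z_i$ is uncountable, so it is on the list. ∎

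### 4.3 Iterated limits

We now code a number so that Borel sets of a given rank cannot generically detect it. The argument is a finite form of Steel's retagging method [16]. It is phrased with a chain of topologies, in the spirit of [15].

**Notation 12** *Fix $n\ge2$. Let $X$ be the set of functions $S$ from sequences of natural numbers of length at most $n$ into $\mathbb N$ such that $S(u)=\lim_jS(u\star j)$ whenever $u$ has length less than $n$. Put $c(S)=S(())$.*

*A* constraint at $u$ *is a set $\{S\in X:S(u)=v\}$ if $u$ has length $n$, and a set $\{S\in X:S(u\star j)=v\text{ for all }j\ge l\}$ if $u$ is shorter. For $1\le k\le n+1$, let $\mathcal T_k$ be the topology generated by the constraints at sequences of length greater than $n-k$. In $X$, "meager" refers to $\mathcal T_{n+1}$.*

A member of $X$ is determined by its restriction to $\mathbb N^n$, and $\mathcal T_1$ is the product topology on these restrictions.

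**Lemma 13**

1. *$\mathcal T_{n+1}$ is Polish.*
2. *For every $m$, the set $\{S:c(S)=m\}$ is $\mathcal T_{n+1}$-open and $\mathcal T_n$-dense.*
3. *For $1\le k\le n$, every $\boldsymbol\Sigma^0_k$ subset of $(X,\mathcal T_1)$ differs from a $\mathcal T_k$-open set by a meager set.*

*Proof.* For 1, record all values $S(u)$ and, for $u$ of length less than $n$, the least $l$ from which $S(u\star j)$ is constant. This is a homeomorphism of $(X,\mathcal T_{n+1})$ onto a closed subset of a countable power of $\mathbb N$.

For 2, the set is a union of constraints at $()$. Finitely many constraints at nonempty sequences concern only finitely many of the subtrees rooted at sequences of length 1. We can make $S$ constantly $m$ on all the others.

We prove 3 by induction on $k$, the case $k=1$ being trivial. Let $k<n$, and let $N$ be a nonempty finite intersection of constraints. Let $N'$ be the intersection of those among them that are at sequences of length at least $n-k$. Then $N'$ is $\mathcal T_{k+1}$-open and includes $N$.

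We claim that $N'$ is included in the $\mathcal T_k$-closure of $N$. Fix $S_0\in N$, $S\in N'$, and a basic $\mathcal T_k$-neighborhood of $S$. This neighborhood concerns finitely many subtrees rooted at sequences of length $n-k+1$. Let $S'$ agree with $S$ on these subtrees and with $S_0$ elsewhere. Then $S'$ belongs to $X$ and to the neighborhood. It satisfies the constraints of $N$ at lengths below $n-k$, since it agrees with $S_0$ up to length $n-k$. It satisfies the other constraints of $N$, since both $S$ and $S_0$ do. This proves the claim.

Now let $Y$ be $\mathcal T_k$-closed. By the claim, its $\mathcal T_{n+1}$-interior is $\mathcal T_{k+1}$-open. As $Y$ is also $\mathcal T_{n+1}$-closed, it differs from this interior by a meager set. By induction, every $\boldsymbol\Pi^0_k$ set differs from some such $Y$ by a meager set. Countable unions give 3 for $k+1$. ∎

## 5 Connections with Inductive inference

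### 5.1 Completeness of first-order logic

We start with the positive half of the first characterization. The data and the facts are arbitrary, and they need not decide the hypothesis.

**Proposition 14** *Let $L$ be first-order and let $\mathcal P$ be an $L$-paradigm. Every positively classifiable sentence is $\Sigma^{\mathcal P}_2$.*

*Proof.* Let $f$ positively classify $\varphi$. Following [4], say that $\sigma$ *locks* $T$ if $\mathrm{cnt}(\sigma)\subseteq T$ and $f(\sigma\star\rho)=1$ whenever $\mathrm{cnt}(\rho)\subseteq T$. Every knowledge base that entails $\varphi$ is locked by some sequence. Otherwise we could build an environment for it on which $f$ differs from 1 infinitely often.

Fix $T\in\mathcal B$ that entails $\varphi$. For finite $a\subseteq\mathbb N$, let $\Gamma_a$ be the Polish group of permutations that fix $a$ pointwise. Let $a_0$ index the constants in $\varphi$. For every $\pi\in\Gamma_{a_0}$, the knowledge base $\pi T$ entails $\varphi$. So $\Gamma_{a_0}$ is covered by the countably many closed sets $\{\pi:\sigma\text{ locks }\pi T\}$.

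By the Baire category theorem, one of these sets includes a coset $\pi_0\Gamma_a$ with $a\supseteq a_0$. Replace $f$ by $\rho\mapsto f(\pi_0\rho)$, which also positively classifies $\varphi$, and replace $\sigma$ by $\pi_0^{-1}\sigma$. Then $\sigma$ locks $\pi T$ for all $\pi\in\Gamma_a$. Put $K=\mathrm{cnt}(\sigma)$, and enlarge $a$ to cover the constants in $K$.

For finite $\delta\subseteq\mathcal D$, replace the constants of $\delta$ with index outside $a$ by new variables $\bar y$. Let $\chi_{a,\delta}$ say that $\bigwedge\delta(\bar y)$ fails whenever the $\bar y$ are pairwise distinct and different from the $c_i$, $i\in a$. A world satisfies $\chi_{a,\delta}$ iff its diagram includes no $\pi\delta$ with $\pi\in\Gamma_a$. So every knowledge base either entails $\chi_{a,\delta}$ or has its negation in $\Lambda_{1,0}$. Let $H_\infty$ be the set of sentences $\chi_{a,\delta}$ entailed by $T$. It follows that $H_\infty\subseteq\Lambda_{1,1}(T)$.

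We claim that every world $\mathfrak M$ that satisfies $K\cup H_\infty$ satisfies $\varphi$. The set $T'=\mathrm{Diag}(\mathfrak M)\cup K$ is a knowledge base, and $\mathfrak M$ is a $\mathcal D$-minimal model of it. Let $\delta\subseteq\mathrm{Diag}(\mathfrak M)$ be finite. Then $\chi_{a,\delta}\notin H_\infty$, so $\delta\subseteq\pi T$ for some $\pi\in\Gamma_a$. Consequently $f$ converges to 1 on $\sigma$ followed by an enumeration of $\mathrm{Diag}(\mathfrak M)$. This is an environment for $T'$, so $T'$ entails $\varphi$, and the claim holds.

Let $\Theta^+$ consist of $\Theta$, the axioms of infinity, and the sentences $c_i\ne c_j$ for distinct $i,j\in a$. Consider $\Theta^+\cup K\cup H_\infty\cup\{\neg\varphi\}$ in the vocabulary $\tau\cup\{c_i:i\in a\}$. A countable model of this set would be isomorphic to the reduct of a world, contrary to the claim. By the Löwenheim–Skolem and compactness theorems, $\Theta^+\cup K\cup H$ implies $\varphi$ for some finite $H\subseteq H_\infty$. So $K$ and $H$ witness $\varphi\in\Lambda_{2,0}(T)$. ∎

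The proof also extends the universal machine of [13] to these paradigms.

**Corollary 15** *There is one algorithm that, given $\varphi$ and enumerations of $\Theta$ and $\mathcal D$ for a paradigm of ordinary first-order logic as in Definition 5, positively classifies $\varphi$ whenever some classifier does.*

*Proof.* Enumerate the tuples $(a,K,\delta_1,\dots,\delta_r)$, with each $\delta_i\subseteq\mathcal D$, for which $\varphi$ is provable from $\Theta^+$, $K$ and the $\chi_{a,\delta_i}$. On an input $\sigma$ of length $k$, select the first tuple found within $k$ steps such that $\mathrm{cnt}(\sigma)$ includes $K$ and includes no $\pi\delta_i$ with $\pi\in\Gamma_a$. Output 1 if the same tuple was selected at the previous step, and give no output otherwise.

This converges to 1 iff some tuple qualifies forever. Such a tuple shows that the knowledge base entails $\varphi$. If $\varphi$ is positively classifiable, the previous proof gives the converse. ∎

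### 5.2 Incompleteness of all other logics

In this subsection $L$ is not first-order, and $\tau_0$, $\mathfrak N$, $\Theta_0$ come from Lemma 2. Put
$$J_i=\{m\in\mathbb N: m\ge i\text{ and }m\equiv i \pmod 2\}.$$
Note that $J_j\subseteq J_i$ when $j\in J_i$. A world will display a set $z_i$ and hide a number $m\in J_i$. A learner who knows the list $(z_i)$ can find $i$, hence the parity of $m$. The list will be chosen so that the sentences of $L$ cannot exploit it.

**Proposition 16** *There is an $L$-paradigm, with $\tau$ finite and $\mathcal F=\emptyset$, whose data are the closed literals for all predicates but one, with the following property. Some first-order sentence $\varphi$ is classifiable, every knowledge base entails $\varphi$ or $\neg\varphi$, and neither sentence occurs on any level over any knowledge base.*

*Proof.* Add unary predicates $P$ and $U$ to $\tau_0$, with $U$ unobserved. Let $(\mathfrak N,z,m)$ interpret them as $z$ and $\{m\}$, and each $c_i$ as $i$. For $\psi\in\mathcal L$ and $i\in\mathbb N$, put
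$$V_{\psi,i}=\{z:(\mathfrak N,z,m)\models\psi\text{ for all }m\in J_i\}.$$
Apply Lemma 11 to the topology generated by these sets and the clopen subsets of the Cantor space. Let $\Theta$ consist of $\Theta_0$, the statement that $U$ is a singleton, and for all $m,l$ a first-order sentence saying:

(‡) if the number given by $U$ is $m$, then $P_{|l}$ is one of the finitely many strings $(z_i)_{|l}$ with $m\in J_i$.

Numbers refer here to positions in the order $<$. Up to isomorphism, the worlds are the structures $(\mathfrak N,z_i,m)$ with $m\in J_i$. Let $T_i$ be their common diagram, for fixed $i$. Every knowledge base is a permuted copy of some $T_i$. Let $\varphi$ say that the number given by $U$ is even. Then $T_i$ entails $\varphi$ for even $i$, and $\neg\varphi$ for odd $i$.

The data on addition and multiplication eventually reveal which constant names each number. So each bit of $z_i$ is eventually known. Consider the classifier that finds the least $j$ such that $z_j$ agrees with the known bits, and outputs 1 or 0 as $j$ is even or odd. Its index $j$ converges to $i$, so it classifies $\varphi$.

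Transfer the topology on $\{z_i:i\in\mathbb N\}$ to $G=\{T_i:i\in\mathbb N\}$, and partition $G$ by the parity of $i$. Both parts are dense, and each datum defines an open set. If $T_i$ entails $\psi$, then $z_i\in V_{\psi,i}$. Remove from this neighborhood the finitely many $z_j$ with $j<i$. Any remaining $z_j$ with $j$ of the same parity as $i$ has $J_j\subseteq J_i$, so $T_j$ entails $\psi$.

Thus Lemma 10 applies for every $\kappa$. Neither $\varphi$ nor $\neg\varphi$ is entailed throughout a nonempty open set, so neither occurs over any $T_i$. Invariance under permutations completes the proof. ∎

With an infinite vocabulary, the classifier can be made computable. Replace $P$ by propositional letters $p_0,p_1,\dots$, and take their literals as the only data. Define $V_{\psi,i}$ by quantifying also over all copies of $\mathfrak N$ with universe $\mathbb N$. These sets are clopen, since $\psi$ mentions finitely many letters. So the proof works with a computable list of the finite sets in which both parities are dense.

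If every predicate is observed, Property 7 puts each first-order sentence on some finite level. The next result shows that learnability gives no bound on that level.

**Proposition 17** *For every finite $n\ge2$, there is an $L$-paradigm $\mathcal P$ with $\tau$ finite and with complete data, and a classifiable first-order sentence that is not $\Sigma^{\mathcal P}_\alpha$ for any $\alpha<n$.*

*Proof.* Use Notation 12, and put $X_i=\{S\in X:c(S)\in J_i\}$. Add to $\tau_0$ a unary predicate $P$ and an $(n+1)$-ary predicate $R$. Let $(\mathfrak N,z,S)$ interpret them as $z$ and the graph of the restriction of $S$ to $\mathbb N^n$. For a sentence $\psi$, a number $i$, and a basic $\mathcal T_n$-open set $N$, put
$$V_{\psi,i,N}=\{z:\ \{S\in N\cap X_i:(\mathfrak N,z,S)\not\models\psi\}\text{ is meager}\}.$$
Apply Lemma 11 to the topology $\mathcal U$ generated by these sets and the clopen subsets of the Cantor space.

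The statements that $R$ codes a member $S$ of $X$, and that $c(S)=m$, are first-order over $\mathfrak N$. Let $\Theta$ consist of $\Theta_0$, the first of these statements, and the sentences (‡) with $c(S)$ in place of the number given by $U$. Up to isomorphism, the worlds are the $(\mathfrak N,z_i,S)$ with $S\in X_i$. Let $\varphi$ say that $c(S)$ is even. The classifier from the previous proof classifies $\varphi$.

By Lemma 8, the set
$$\{S\in X_i:(\mathfrak N,z_i,S)\in E_n(\psi)\}$$
is the trace on $X_i$ of a $\boldsymbol\Sigma^0_n$ subset of $(X,\mathcal T_1)$. By Lemma 13, it differs by a meager set from $O_{\psi,i}\cap X_i$, for some $\mathcal T_n$-open set $O_{\psi,i}$. Remove from $X$ all these meager differences. Whenever $z_j\in V_{\psi,i,N}$, remove also the meager set that witnesses this membership. Countably many sets have been removed, so the remainder $X^*$ is comeager.

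Let $G$ consist of the worlds $(\mathfrak N,z_i,S)$ with $S\in X^*\cap X_i$. Give it the topology induced by the product of $\mathcal U$ and $\mathcal T_n$, and partition it by the parity of $i$. Each datum defines an open set. To see that both parts are dense, let $V\times N$ be a basic neighborhood of a member of $G$. Choose $z_j\in V$ with $j$ of the desired parity. By Lemma 13, $N\cap X_j$ is nonempty and $\mathcal T_{n+1}$-open, so it meets $X^*$.

Suppose that $\psi$ is on a level below $n$ over $(\mathfrak N,z_i,S)\in G$. Then $S\in O_{\psi,i}$. Choose a basic $N$ with $S\in N\subseteq O_{\psi,i}$. For all $S'\in N\cap X_i\cap X^*$, the world $(\mathfrak N,z_i,S')$ is in $E_n(\psi)$, so it satisfies $\psi$. Hence $z_i\in V_{\psi,i,N}$.

Consider the neighborhood $(V_{\psi,i,N}\setminus\{z_j:j<i\})\times N$. Let $(\mathfrak N,z_j,S')\in G$ lie in it, with $j$ of the same parity as $i$. Then $S'\in X_j\subseteq X_i$. By the second group of removals, $(\mathfrak N,z_j,S')$ satisfies $\psi$.

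So Lemma 10 applies with $\kappa=n$. The members of $G$ with even index satisfy $\varphi$, but $\varphi$ is on no level below $n$ over them. ∎

We can now state the first main result.

**Proposition 18** *For every logic $L$, the following are equivalent.*

1. *$L$ is first-order.*
2. *In every $L$-paradigm $\mathcal P$, every positively classifiable sentence is $\Sigma^{\mathcal P}_2$.*
3. *In every $L$-paradigm with $\tau$ finite, every classifiable first-order sentence occurs on some level over each knowledge base that entails it.*
4. *There is a finite $n\geq1$ such that in every $L$-paradigm $\mathcal P$ with $\tau$ finite and complete data, every classifiable first-order sentence is $\Sigma^{\mathcal P}_n$.*

*Proof.* By Proposition 14, clause 1 implies clause 2, which implies clauses 3 and 4. If clause 1 fails, Proposition 16 refutes clause 3 and Proposition 17 refutes clause 4. ∎

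### 5.3 The least complete logic over the natural numbers

We turn to arithmetical paradigms. Proposition 14 does not apply to them, since first-order logic cannot axiomatize the standard model. The counterexamples of Section 5.2 do not apply either, since a single sentence cannot supply an arbitrary list $(z_i)$.

**Definition 19** *A logic $L$ is* complete over $\mathbb N$ *if in every arithmetical paradigm $\mathcal P$ for $L$, every positively classifiable sentence is $\Sigma^{\mathcal P}_2$.*

*A set or function is $L$-*definable *if an $L$-formula defines it in the standard model. A function is* implicitly $L$-definable *if an $L$-formula defines it in $(\mathbb N,t)$, where $t\subseteq\mathbb N$ is the only set that satisfies some $L$-sentence with one new unary predicate.*

We use the familiar fact that with complete data, $\varphi$ is positively classifiable iff $\mathrm{Mod}(\varphi)$ is $\boldsymbol\Sigma^0_2$ in $\mathcal W$ [8]. In one direction, run the classifier on the data in a fixed order. In the other, list the closed pieces of $\mathrm{Mod}(\varphi)$, and output 1 whenever the first piece consistent with the data has not changed.

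The next lemma extracts a fast growing function from an inductive derivation.

**Lemma 20** *Let $L$ be complete over $\mathbb N$. For every implicitly $L$-definable $g:\mathbb N\to\mathbb N$, there is an $L$-definable $h$ such that $h(k)>g(k)$ for almost all $k$.*

*Proof.* Let $g$ be defined from the implicitly defined set $t$. We may assume that $g$ is nondecreasing. Let $C$ be the set of all $b\subseteq\mathbb N$ that include no interval $[j,j+g(j)]$. Then $C$ is nonempty, compact, nowhere dense, and closed under subsets.

For $r\subseteq\mathbb N$ and a finite or infinite set $b=\{b_0<b_1<\cdots\}$, put
$$e_r(b)=(b,\{b_j:j\in r,\ j<|b|\}).$$
Each $e_r$ is a topological embedding of $2^{\mathbb N}$ into $2^{\mathbb N}\times2^{\mathbb N}$. If $b$ is finite, $e_r(b)$ depends only on the first $|b|$ bits of $r$. If $b$ is infinite, a fixed first-order formula recovers $r$ from $e_r(b)$.

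Take the arithmetical paradigm with two new unary predicates in which all expansions are possible. Put
$$A=\{(b,d):b\text{ is finite and }d\subseteq b\}\cup e_t(C).$$
An $L$-sentence defines $A$. It says that $d\subseteq b$, and that if $b$ is infinite, then the recovered set satisfies the implicit definition of $t$ and $b$ belongs to the set $C$ defined from it. As the union of a countable set and a compact set, $A$ is $\boldsymbol\Sigma^0_2$. By completeness and Lemma 9, $A$ is a countable union of resolvable sets defined by sentences.

By the Baire category theorem, one of these sets, say $B$, is somewhere dense in $e_t(C)$. Being resolvable, it has nonempty interior in $e_t(C)$. So there are $l$ and $u\subseteq[0,l)$, with $u\in C$, such that
$$b\in C\text{ and }b\cap[0,l)=u\quad\text{imply}\quad e_t(b)\in B.\tag{1}$$

For every $r$, all infinite members of $e_r^{-1}(B)$ lie in $C$. So this resolvable set has empty interior, and is nowhere dense. Hence for all $k>l$ and all $r$, there is a finite $b$ with
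$$b\cap[0,k)=u\quad\text{and}\quad e_r(b)\notin B.\tag{2}$$
For fixed finite $b$, condition (2) is clopen in $r$. By compactness, there is a least number $h(k)$ such that for every $r$, some $b\subseteq[0,h(k))$ satisfies (2). Put $h(k)=0$ for $k\le l$.

To test a candidate value $m$ for $h(k)$, it suffices to consider $r,b\subseteq[0,m)$. Membership of a pair of finite sets in $B$ is an $L$-definable relation on their codes, by substitution in the sentence that defines $B$. So $h$ is $L$-definable.

Finally, let $k>l$, and take $b\subseteq[0,h(k))$ that satisfies (2) for $r=t$. By (1), $b\notin C$, so $b$ includes an interval $[j,j+g(j)]$. Since $u\in C$ and $b$ misses $[l,k)$, we have $j\ge k$. Hence $h(k)>j+g(j)\ge g(k)$. ∎

We need two results from effective descriptive set theory.

- If $Y$ is hyperarithmetic in $Z$, there is a $Z$-computable tree on $\mathbb N$ with exactly one infinite branch $g$, such that $Y$ is computable from $Z$ and $g$ [6, 14].
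- Let $A_0,A_1$ be disjoint $\Sigma^1_1(Z)$ subsets of the Cantor space, and let $n\ge1$ be finite. If some $\boldsymbol\Sigma^0_n$ set includes $A_0$ and misses $A_1$, then some $\Sigma^0_n(Y)$ set does, with $Y$ hyperarithmetic in $Z$ [10].

Call $L$ *tame* if every $L$-sentence over arithmetic with finitely many new predicates defines a class of expansions that is $\Delta^1_1(Z)$ for some $L$-definable $Z$. The second main result follows. Its use of an implicit truth definition is borrowed from Lindström's treatment of the Beth property [9].

**Proposition 21** *Let $L$ be a logic.*

1. *If $L$ is finitely generated, it is not complete over $\mathbb N$.*
2. *If $L$ is complete over $\mathbb N$, every set hyperarithmetic in an $L$-definable set is $L$-definable.*
3. *If $L$ is tame, the converse of clause 2 holds.*

*Proof.* For 1, let $t$ be the set of codes of the $L$-sentences true in the standard model. It is the only set of sentence codes that satisfies Tarski's clauses. There are finitely many clauses, and the clause for a quantifier $Q$ can be written using $Q$. So a single $L$-sentence defines $t$ implicitly.

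List the formulas $\psi_e(x,y)$ effectively. Let $y_{e,k}$ be the least $y$ such that $\psi_e(k,y)$ holds, or 0 if there is none. The function $g(k)=1+\max_{e\le k}y_{e,k}$ is definable from $t$. It eventually exceeds every $L$-definable function, so $L$ is incomplete by Lemma 20.

For 2, let $Y$ be hyperarithmetic in an $L$-definable $Z$. Take a tree and its branch $g$ as above. The graph of $g$, coded as a set, is the only solution of an $L$-sentence. By Lemma 20 and a finite modification, some $L$-definable $h$ exceeds $g$ everywhere. The part of the tree bounded by $h$ has $g$ as its only infinite branch. By König's lemma, $g$ is computable from $Z$ and $h$. Hence so is $Y$, which is therefore $L$-definable.

For 3, assume the closure property, and let $\varphi$ be positively classifiable in an arithmetical paradigm. The sets $\mathrm{Mod}(\varphi)$ and $\mathrm{Mod}(\neg\varphi)$ are $\Delta^1_1(Z)$ for some $L$-definable $Z$, and a $\boldsymbol\Sigma^0_2$ set separates the first from the second. By Louveau's theorem, a $\Sigma^0_2(Y)$ set separates them, with $Y$ hyperarithmetic in $Z$ and thus $L$-definable.

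Write this set in the form $\exists x\forall y\,\chi$, with $\chi$ a bounded formula in $Y$ and the new predicates, and substitute the definition of $Y$. The resulting sentence is equivalent to $\varphi$ in $\mathcal W$, and it is $\Sigma^{\mathcal P}_2$ by Property 7. ∎

For $Y\subseteq\mathbb N$, let $Q_Y$ be the counting quantifier that says that a set is finite and nonempty, and that its size minus one belongs to $Y$. Let $L_{\mathrm{hyp}}$ be generated by the $Q_Y$ with $Y$ hyperarithmetic.

**Corollary 22** *The logic $L_{\mathrm{hyp}}$ is complete over $\mathbb N$. If $L$ is complete over $\mathbb N$, then every $L_{\mathrm{hyp}}$-sentence is equivalent to an $L$-sentence on expansions of the standard model.*

*Proof.* The formula $Q_Yx\,(x\le k)$ defines $Y$. Conversely, over the standard model, $Q_Y$ is first-order expressible from $Y$. So $L_{\mathrm{hyp}}$ is tame and its definable sets are exactly the hyperarithmetic ones. Clause 3 of Proposition 21 gives the first claim. By clause 2, a complete logic defines every hyperarithmetic $Y$, which gives the second. ∎

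## 6 Conclusion

The agreement between logical hierarchies and learning in the limit is strong enough to determine the logic. When arbitrary background theories are allowed, it holds for first-order logic alone, and then a single algorithm does all the learning. Over the natural numbers, it requires all hyperarithmetic sets to be definable, and adding just these suffices. In particular, the enlargement of the language in [12] cannot be omitted, and no finite stock of quantifiers can replace it.

Two questions remain for arithmetical paradigms. Proposition 21 shows that positively classifiable first-order sentences need not be $\Sigma^{\mathcal P}_2$, but we have not shown that they escape every finite level, as they do in Proposition 17. We also have no criterion for completeness over $\mathbb N$ that covers logics which are not tame.
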